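# Phase Transitions on Tiles: When and Where Quantised Embeddings Separate Two Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient conditions are known for a dithered quantised Gaussian embedding to keep two classes disjoint. We ask whether this property has a phase transition in the number of measurements, and where. Let $\delta$ be the quantiser resolution, $\sigma$ the distance between the classes, and $\mu$ the mean number of measurements needed to separate them. We prove that any two classes have a sharp transition when $\mu$ is large and $\delta\le(1-\epsilon)\sigma\sqrt{2\log\mu}$. For fixed $\delta/\sigma$ its width is $O(\sqrt\mu)$, whatever the dimension, size or shape of the classes. At $\delta\approx\sigma\sqrt{2\log\mu}$ the transition can disappear, and for classes of diameter comparable to $\sigma$ it returns at coarser resolutions. For convex classes that are small compared to their distance, we locate the transition with its exact constant, uniformly in $\delta$. This gives the transition curve of two distant $\ell_2$-balls.

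## I. Introduction

A quantised random embedding represents a signal $x\in\mathbb R^n$ by the signature
$$\mathsf A(x):=\mathcal Q_\delta(\Phi x+\xi).\tag{1}$$
Here $\Phi\sim\mathcal N^{m\times n}(0,1)$ has rows $\varphi_i^\top$, the dither $\xi$ is independent and uniform on $[0,\delta]^m$, and $\mathcal Q_\delta:=\delta\lfloor\cdot/\delta\rfloor$ acts entrywise. Two classes $\mathcal C_1,\mathcal C_2$ can be told apart from their signatures exactly when $\mathsf A(\mathcal C_1)\cap\mathsf A(\mathcal C_2)=\emptyset$. Extending the rare eclipse problem of Bandeira *et al.* [2], Cambareri, Xu and Jacques [1] gave a condition on $m$ that makes this likely for bounded convex classes. They illustrated it with "phase transition curves", which are level sets of a computable lower bound on the separation probability.

We ask whether the separation probability itself has a phase transition. Without the quantiser, conic integral geometry answers this for convex classes [3]. With it, a collision may occur in any one of many tiles, and the problem is no longer convex. Let $\sigma$ be the distance between the classes, $\rho:=\delta/\sigma$, and $\mu$ the mean number of measurements needed to separate them. Our answer has three parts.

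- Any two classes have a transition at $\mu$ of width at most $e^{\rho^2/4}\sqrt\mu$, up to a power of $1+\rho$ (Sec. II-B).
- The exponential is necessary, since at $\rho\approx\sqrt{2\log\mu}$ one or two rare measurements can decide the outcome. For classes of diameter $O(\sigma)$ and $\rho\gg\sqrt{\log\mu}$, the width drops to $\sqrt{\rho\mu}$, up to logarithms (Sec. II-C).
- For convex classes of diameter $o(\sigma)$, the location is an explicit function of $\delta$, $\sigma$ and the two Gaussian mean widths (Secs. II-D and III). Unlike in the linear case, it is not determined by $\mathcal C_1-\mathcal C_2$.

*Notation:* We write $\gamma$ for a standard normal variable, $g,g',g''$ for independent standard Gaussian vectors, $\|\cdot\|$ for the Euclidean norm, and $\nu$ for the uniform probability on a unit sphere. The mean width $w(\mathcal C):=\mathbb E\sup_{x\in\mathcal C}g^\top x$ has no absolute value, so it is translation invariant. The constants $C,c>0$ and those hidden in $\lesssim,\gtrsim,\simeq$ are absolute and may vary between lines.

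*Relation to Prior Work:* Distortion bounds for quantised and binary embeddings [4], [5] give sufficient conditions for separation, and [6] treats random ReLU networks. Dirksen *et al.* [7] proved upper and lower bounds for tessellations that match up to logarithms; see [8] for lower bounds on recovery. A cubic dependence on the distance, and the use of Dvoretzky's theorem on measurements close to a threshold, already appear in [7]. These estimates have unspecified constants, so they neither establish nor locate a transition.

The closest non-convex results we know concern perceptrons. Sharp thresholds on the hypercube are proved in [9], [10], using estimates on the effect of one added constraint that go back to Talagrand [11]. Altschuler [12] proves concentration of a feasibility margin for bounded sets, with the number of constraints fixed. These works do not cover (1).

Our proofs borrow the martingale of the mean remaining time from Aldous [13], hypercontractive sampling from Klartag and Regev [14], and moment-matching test functions from Diakonikolas *et al.* [15]. Lemma 4 is in the spirit of the projection theorems of Peres and Schlag [16].

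## II. Quantised Random Embeddings and Their Phase Transitions

### A. The Linear Transition

We first recall the result whose quantised counterpart we seek. It applies to disjoint compact convex classes through the cone $\mathcal K=\mathbb R_+(\mathcal C_1-\mathcal C_2)$.

**Proposition 1** (from Theorem I in [3]). *Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone of statistical dimension $s$, let $\eta\in(0,1)$, and put $t:=\sqrt{8n\log(4/\eta)}$. Then $\mathbb P[\operatorname{Ker}\Phi\cap\mathcal K=\{0\}]$ is at least $1-\eta$ if $m\ge s+t$, and at most $\eta$ if $m\le s-t$.*

Besides Gaussian concentration, we use two tools from the linear theory. Let $\Gamma\sim\mathcal N^{a\times b}(0,1)$. Chevet's inequality [19] states that if $\mathcal X\subset\mathbb R^b$ lies in the centred ball of radius $R$, then
$$\mathbb E\sup_{x\in\mathcal X}\|\Gamma x\|\le w(\mathcal X)+R\sqrt a.\tag{2}$$
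Gordon's inequality [17], [18] states that for compact sets $\mathcal U\subset\mathbb S^{a-1}$ and $\mathcal X\subset\mathbb R^b$, a fixed matrix $P$ and a continuous function $\chi$,
$$\mathbb P\Big[\min_{u\in\mathcal U}\max_{x\in\mathcal X}\{u^\top\Gamma Px+\chi(u,x)\}\le0\Big]\le2\,\mathbb P\Big[\min_{u\in\mathcal U}\max_{x\in\mathcal X}\{g'^\top Px+\|Px\|\,g''^\top u+\chi(u,x)\}\le0\Big].\tag{3}$$

### B. The Quantised Transition

Draw the measurements $(\varphi_i,\xi_i)$ one at a time. Once the images of the classes are disjoint they remain so, which allows the following formulation.

**Problem 1** (Quantised Transition Problem). *Let $\mathcal C_1,\mathcal C_2\subset\mathbb R^n$ be non-empty closed sets at distance $\sigma>0$. Let $M$ be the first $m$ for which $\mathsf A(\mathcal C_1)\cap\mathsf A(\mathcal C_2)=\emptyset$, and let $\mu:=\mathbb EM$. Does the separation probability $p_\delta(m)=\mathbb P[M\le m]$ rise from nearly $0$ to nearly $1$ over a range of length $o(\mu)$? If so, where?*

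We follow the pairs that are still confused. A *set of pairs* is a subset $\mathcal P\subset\mathcal C_1\times\mathcal C_2$ that is a countable union of compact sets; this makes the events below measurable. We associate four objects with it:

- $\mathcal P_m$, the pairs of $\mathcal P$ whose signatures agree on the first $m$ measurements;
- $h(\mathcal P)$, the mean of the first $m\ge0$ with $\mathcal P_m=\emptyset$;
- $q(\mathcal P):=\mathbb P[\mathcal P_1=\emptyset]$, the probability that one measurement separates all its pairs;
- $\mathcal Z(\mathcal P):=\{\pm(x-y):(x,y)\in\mathcal P\}$.

By using independent blocks of $m$ measurements, we have
$$h(\mathcal P)\le m/\mathbb P[\mathcal P_m=\emptyset].\tag{4}$$
Given $\varphi_i$, a pair with difference $z$ is separated with probability $\min(1,|\varphi_i^\top z|/\delta)$. Hence
$$q(\mathcal P)\ge2p\ \implies\ \mathbb P\Big[\inf_{z\in\mathcal Z(\mathcal P)}|g^\top z|\ge p\delta\Big]\ge p.\tag{5}$$

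We need four lemmata, all proved in the Appendix. The first reduces concentration of $M$ to a comparison between $h$ and $q$.

**Lemma 1.** *Assume $\mu<\infty$. Let $\bar h$ be non-increasing on $(0,1]$, with $h(\mathcal P)\le\bar h(q(\mathcal P))$ whenever $q(\mathcal P)>0$. If $\Lambda\ge\bar h(p)+\int_0^p\bar h(u)^2\,du$ for some $p\in(0,1]$, then*
$$\operatorname{Var}M\le\Lambda\mu\qquad\text{and}\qquad p_\delta(m)\ge1-\exp\Big(-\frac{(m-\mu)^2}{2\Lambda m}\Big)\quad\text{for all }m\ge\mu.\tag{6}$$

The second bounds $h$ by a width.

**Lemma 2.** *Let $\mathcal P\ne\emptyset$ and $\mathcal U:=\{z/\|z\|:z\in\mathcal Z(\mathcal P)\}$. Then $h(\mathcal P)\lesssim(1+\rho)^3e^{\rho^2/2}(1+w(\mathcal U)^2)$. In particular, $\mu<\infty$.*

The third shows that a random subspace of low dimension already detects a rare Gaussian event.

**Lemma 3.** *Let $\mathcal B\subset\mathbb R^n$ be Borel with $\mathbb P[g\in\mathcal B]\ge p>0$. If $N\ge C\log^2(e/p)$ and $\Gamma\sim\mathcal N^{N\times n}(0,1)$, then $\nu\{\theta\in\mathbb S^{N-1}:\Gamma^\top\theta\in\mathcal B\}\ge p/2$ with probability at least $0.96$.*

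The fourth is the main step. If the projection of a set on a random line occasionally leaves a small gap at the origin, then a few measurements reduce the set to one of small width. The set need not be bounded, convex or connected.

**Lemma 4.** *There are absolute constants $C_0,C_1$ with the following property. Let $p\in(0,\frac12]$, and let $\mathcal Z\subset\mathbb R^n$ be a countable union of compact sets with $\mathbb P[\inf_{z\in\mathcal Z}|g^\top z|\ge p]\ge p$. If $L:=\lceil C_1\log^2(e/p)\rceil$ and $\Phi\sim\mathcal N^{L\times n}(0,1)$ is independent of $g$, then*
$$\mathbb P\big[\exists z\in\mathcal Z:\ \|\Phi z\|\le\sqrt L,\ |g^\top z|\ge C_0\sqrt L\big]\le\tfrac18 .$$

We can now state our first main result.

**Proposition 2.** *In the setup of Prob. 1, (6) holds with $\Lambda=C(1+\rho)^9e^{\rho^2/2}$.*

*Proof.* Rescale so that $\delta=1$ and $\sigma=1/\rho$. Let $q(\mathcal P)=2p>0$. By (5), Lemma 4 applies to $\mathcal Z=\mathcal Z(\mathcal P)$. A pair in $\mathcal P_L$ has $\|\Phi(x-y)\|_\infty<1$, so
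$$\mathcal Z(\mathcal P_L)\subset\mathcal Z_\Phi:=\{z\in\mathcal Z:\|\Phi z\|\le\sqrt L\}.$$
By Lemma 4 and Markov's inequality, with probability at least $\frac12$ over $\Phi$,
$$\mathbb P_g\big[\exists z\in\mathcal Z_\Phi:|g^\top z|\ge C_0\sqrt L\big]\le\tfrac14 .$$

Fix such a $\Phi$, and suppose $\mathcal P_L\neq\emptyset$. Since $\mathbb P[|\gamma|\ge1]>\frac14$, every $z\in\mathcal Z_\Phi$ has $\|z\|\le C_0\sqrt L$. Gaussian concentration around the median then gives $w(\mathcal Z_\Phi)\lesssim\sqrt L$. As $\|z\|\ge1/\rho$, the normalised differences of $\mathcal P_L$ have width $\lesssim\rho\sqrt L$. Lemma 2 yields
$$h(\mathcal P_L)\lesssim\kappa L,\qquad\kappa:=(1+\rho)^5e^{\rho^2/2}.$$

By Markov's inequality again, $\mathcal P_m=\emptyset$ with probability at least $\frac14$ for some $m\lesssim\kappa L$. Thus (4) gives
$$h(\mathcal P)\le C\kappa\log^2\big(e/q(\mathcal P)\big).$$
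Lemma 1 with $p=\kappa^{-2}$ gives $\Lambda\lesssim\kappa\log^2(e\kappa)\lesssim(1+\rho)^9e^{\rho^2/2}$. ∎

Consequently, $M/\mu\to1$ in probability along any sequence of problems with $\mu\to\infty$ and $\rho\le(1-\epsilon)\sqrt{2\log\mu}$, for a fixed $\epsilon>0$. The proof uses only that all pairs are at distance at least $\sigma$. It therefore also covers any finite number of classes, with the same $\Lambda$.

### C. Loss and Return of the Transition

Both the order $\mu$ of the variance and the exponent $\rho^2/2$ are optimal.

**Proposition 3.** *(i) For every $\rho>0$, there are a point and a ball with $\mu$ arbitrarily large and $\operatorname{Var}M\gtrsim(1+\rho)\mu$.*

*(ii) Let $\rho$ be large enough and $q_\rho:=\mathbb P[|\gamma|\ge\rho]$. There are classes with $\mu\simeq1/q_\rho$ and $\mathbb P[|M-\mu|\ge c\mu]\ge c$. They can be chosen as two parallel segments in the plane, or as two finite sets whose union has diameter at most $C\sigma$.*

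In (ii) we have $\rho=(1+o(1))\sqrt{2\log\mu}$, so the range of resolutions found above cannot be extended, even for convex classes.

*Proof.* We take $\sigma=1$ and $\delta=\rho$.

*A point and a ball.* Let $\mathcal C_1=\{0\}$, and let $\mathcal C_2$ be the ball of radius $a/\sqrt n$ centred at $(1+a/\sqrt n)e_1$. For fixed $m$ and $n\to\infty$ we have $\Phi\Phi^\top/n\to I$, so $\Phi\mathcal C_2$ tends to the ball of radius $a$ centred at $g=\Phi e_1$. Hence $M$ converges in law to the first $m$ with $Y_1+\dots+Y_m>a^2$, where $Y_i:=\operatorname{dist}^2(g_i+\xi_i,[0,\delta])$. Its moments converge too, because $\mathbb P[M>km]\le\mathbb P[M>m]^k$.

By renewal theory, the variance-to-mean ratio of this passage time tends to $\operatorname{Var}Y_1/(\mathbb EY_1)^2$ as $a\to\infty$. This limit is positive and continuous in $\rho$, tends to $2$ as $\rho\to0$, and is at least $1/\mathbb P[Y_1\ne0]-1\ge\rho-1$. This proves (i).

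*Two segments.* First take the lines $\mathcal C_1=\mathbb Re_1$ and $\mathcal C_2=\mathcal C_1+e_2$, and write $\varphi_i=(g_i',g_i)$. Almost surely, the line $\mathbb Rg'$ is dense modulo $\delta\mathbb Z^m$, by Kronecker's theorem. If $|g_i|<\rho$ for all $i\le m$, some pair $(te_1,te_1+e_2)$ therefore collides. Thus $\mathbb P[M>m]\ge(1-q_\rho)^m$.

Conversely, a measurement with $|g_i|\ge\rho$ and $g_ig_i'\ge0$ separates all pairs with difference $e_2+te_1$, $t\ge0$. One with $|g_i|\ge\rho$ and $g_ig_i'\le0$ does so for $t\le0$. Hence $1/q_\rho\le\mu\le3/q_\rho$, while $\mathbb P[M>6/q_\rho]\ge c$. The separation times of growing segments increase to that of the lines, so long segments also satisfy (ii).

*Two finite sets.* Let $\mathcal C_1=\{Ke_1,\dots,Ke_J\}$ and $\mathcal C_2=\mathcal C_1+e_0$, with $e_0,\dots,e_J$ orthonormal and $2\le K\le\rho$. Put $t_i:=\varphi_i^\top e_0$ and $m_0:=\lceil1/q_\rho\rceil$. Given all $(t_i,\xi_i)$, measurement $i$ separates each of the $J$ *matched* pairs $(Ke_j,Ke_j+e_0)$ independently, with a common probability $\pi_i$.

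If $|t_i|\ge\rho$, then $\pi_i=1$. Otherwise $\mathbb E[\pi_i\mid t_i]=|t_i|/\rho$. In that case, the values of $K\varphi_i^\top e_j$ giving a collision include an interval of length $\min(1,\rho-|t_i|)$ inside $[-|t_i|-1,|t_i|+1]$, so
$$1-\pi_i\gtrsim K^{-1}e^{-t_i^2}\min(1,\rho-|t_i|).$$
Using $-\log(1-\pi)\le\pi\,(1-\log(1-\pi))$, we obtain
$$\mathbb E[-\log(1-\pi_i);\,|t_i|<\rho]\lesssim\rho^{-1}\log K .$$

Take $J=\lceil\exp(Cm_0\rho^{-1}\log K)\rceil$ with $C$ large. With probability at least $0.1$, no $|t_i|$ with $i\le2m_0$ reaches $\rho$. Markov's inequality then shows that $\prod_{i\le2m_0}(1-\pi_i)\ge1/J$ with probability at least $0.05$. Hence $\mathbb P[M>2m_0]\ge0.05(1-e^{-1})$.

On the other hand, some $|t_i|$ with $i\le m_0$ reaches $\rho$ with probability at least $1-e^{-1}$. The probability that some unmatched pair survives $m_0$ measurements is at most $J^2e^{-cKm_0/\rho}$, which is below $0.1$ when $K$ is a large absolute constant and $\rho$ is large. So $\mathbb P[M\le m_0]\ge\frac12$, and $\mu\le2m_0$ by (4). These bounds give (ii). ∎

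The finite sets lose their transition because a matched pair is occasionally stretched over a whole bin. For a coarser quantiser this becomes too rare to matter.

**Proposition 4.** *In the setup of Prob. 1, let $D:=\operatorname{diam}(\mathcal C_1\cup\mathcal C_2)$ and $\ell:=\log(e\mu)$. If $\delta\ge CD\sqrt\ell$, then (6) holds with $\Lambda=C\rho\,(D/\sigma)^3\ell^5$.*

*Proof.* Thanks to the dither, a common translation of the classes does not change the law of $M$. We may thus assume that $D=1$ and that both classes lie in the unit ball. Let $p:=(e\mu)^{-2}$. Since $h\le\mu$ always holds, Lemma 1 reduces the claim to
$$q(\mathcal P)\ge2p\ \implies\ h(\mathcal P)\lesssim\delta\ell^5/\sigma^4 .$$
Fix such a non-empty $\mathcal P$. Let $\mathcal Z:=\mathcal Z(\mathcal P)$, and let $\mathcal X$ be the set of first points of its pairs.

*Step 1: $w(\mathcal Z)\lesssim\ell$.* Lemma 4 applies, by (5) and $\delta\ge1$. Each fixed $z\in\mathcal Z$ has $\|\Phi z\|\le\sqrt L$ with probability at least $\frac12$. Hence $\sup_{z\in\mathcal Z}|g^\top z|>C_0\sqrt L$ has probability at most $\frac14$, and Gaussian concentration gives the bound.

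*Step 2: $w(\mathcal X)\lesssim\ell^{5/2}$.* Let $\mathcal B$ be the set of rows $\varphi$ that separate all of $\mathcal P$ with positive probability over the dither, so that $\mathbb P[g\in\mathcal B]\ge p$. Let $N=\lceil C'\ell^2\rceil$ with $C'$ a large absolute constant. By Lemma 3, (2) and Gaussian concentration, some $\Gamma\in\mathbb R^{N\times n}$ satisfies
$$\nu\{\theta:\Gamma^\top\theta\in\mathcal B\}\ge\tfrac p2,\qquad\sup_{z\in\mathcal Z}\|\Gamma z\|\lesssim\sqrt N,$$
$$\sup_{x\in\mathcal X}\|\Gamma x\|\lesssim w(\mathcal X)+\sqrt N,\qquad\int\sup_{x\in\mathcal X}\theta^\top\Gamma x\,d\nu\ge w(\mathcal X)-4.$$
Choose $b\simeq\sqrt\ell$ so that $\nu\{\theta:|\theta^\top\Gamma z|>b\}\le p/100$ for each $z\in\mathcal Z$. The hypothesis on $\delta$ provides a frequency $\omega\in\frac{2\pi}\delta\mathbb Z\cap[\frac1{2b},\frac1b]$.

Suppose that $J:=\lceil100/p\rceil$ pairs $(x_j,y_j)\in\mathcal P$ have their points $\Gamma x_j$ at mutual distances at least $t:=2eNb$. Put
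$$F(\theta):=\frac1J\sum_j\exp(\mathrm i\,\omega\,\theta^\top\Gamma x_j).$$
On a set of measure at least $0.4p$, we have both $\Gamma^\top\theta\in\mathcal B$ and $|\theta^\top\Gamma(x_j-y_j)|\le b$ for at least nine tenths of the indices. For these indices, the numbers $\theta^\top\Gamma x_j$ lie within $b$ of a single translate of $\delta\mathbb Z$. So $|F(\theta)|\ge0.9\cos1-0.1>\frac13$ on this set, and $\int|F|^2d\nu>p/25$.

However, the Bessel formula for the Fourier transform of $\nu$ gives $|\hat\nu(y)|\le(N/\|y\|)^{N/2-1}$. Expanding the square yields $\int|F|^2d\nu\le1/J+e^{1-N/2}\le p/50$, a contradiction.

Thus $\Gamma\mathcal X$ contains a $t$-net with fewer than $J$ points, and
$$w(\mathcal X)-4\le t+C\sqrt{(\log J)/N}\,\big(w(\mathcal X)+\sqrt N\big).$$
For $C'$ large, this gives $w(\mathcal X)\lesssim t\lesssim\ell^{5/2}$.

*Step 3: separating $\mathcal P$.* Represent the dithers modulo $\delta$ in $[-\delta/2,\delta/2)$, and keep only the measurements with $|\xi_i|\le3$. Collecting $k$ of them takes $k\delta/6$ draws on average. For a pair $(x,y)$, put $a_i:=\varphi_i^\top x+\xi_i$, $a_i':=\varphi_i^\top y+\xi_i$ and
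$$Y_i:=|a_i|+|a_i'|-|a_i+a_i'|.$$
If $Y_i>0$, then $a_ia_i'<0$ and the pair is separated. When $|\varphi_i^\top x|\le3$ and $|\varphi_i^\top y|\le3$, the mean of $Y_i$ over $\xi_i$ is $(\varphi_i^\top(x-y))^2/12$. Hence $\mathbb EY_i\gtrsim\sigma^2$.

Symmetrisation and contraction [19], applied to each of the three terms, give with Steps 1 and 2
$$\mathbb E\sup_{(x,y)\in\mathcal P}\Big|\frac1k\sum_{i\le k}(Y_i-\mathbb EY_i)\Big|\lesssim\frac{\ell^{5/2}}{\sqrt k}.$$
So $k\simeq\ell^5/\sigma^4$ kept measurements separate all of $\mathcal P$ with probability at least $\frac12$. Repeating with independent blocks gives $h(\mathcal P)\lesssim k\delta$. ∎

Consider classes with $D\lesssim\sigma$ and $\mu\gg(1+\rho)\log^5\mu$. A condition of this kind is needed, since for two points $M$ is geometric with $\mu\simeq1+\rho$. By Props. 2 and 4, the transition of such classes can fail only in the band $\delta\simeq\sigma\sqrt{\log\mu}$. By Prop. 3, it does fail there for some of them.

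### D. The Case of Two Narrow Convex Sets

We now locate the transition. For $v\in\mathbb R$ and a scalar dither $\xi$, let $\mathcal I(v):=\{y:\mathcal Q_\delta(y+\xi)=\mathcal Q_\delta(v+\xi)\}$ be the bin of $v$. Its left end is uniform on $(v-\delta,v]$, so
$$\mathbb E_\xi\operatorname{dist}^2(a,\mathcal I(v))=G(a-v),\qquad G(t):=\frac1\delta\int_0^\delta(|t|-u)_+^2\,du=\frac{|t|^3-(|t|-\delta)_+^3}{3\delta}.\tag{7}$$
In particular $\mathbb EG(\sigma\gamma)=\sigma^2f(\rho)$, where
$$f(\rho):=\frac{\mathbb E\big[|\gamma|^3-(|\gamma|-\rho)_+^3\big]}{3\rho}\simeq\frac1{1+\rho}.$$
A *split* is a pair $V_1,V_2\ge0$ of measurable functions of $|\gamma|$ with $V_1+V_2=\sigma|\gamma|$. It describes how the two classes share the distance to a meeting point. Define
$$m_\star(w_1,w_2):=\sup\big\{s>0:\ \text{some split has }s\,\mathbb EG(V_j)\le w_j^2\text{ for }j=1,2\big\}.\tag{8}$$

**Proposition 5.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ with the following property. Let $\mathcal C_1,\mathcal C_2$ be compact convex sets at distance $\sigma>0$, each of diameter at most $c_\epsilon\sigma$. Put $w_j:=w(\mathcal C_j)$ and assume $\bar w:=\max(w_1,w_2)>0$. Then, for every $\delta>0$ and with $\eta:=C_\epsilon\exp(-c_\epsilon\bar w^2/\sigma^2)$,*
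$$p_\delta(m)\le\eta\ \text{ if }\ m\le(1-\epsilon)m_\star,\qquad p_\delta(m)\ge1-\eta\ \text{ if }\ m\ge(1+\epsilon)m_\star .$$

*Proof.* We may assume $\sigma=1$ and, by enlarging $C_\epsilon$, that $\bar w=w_1\ge1$. After a translation, $\mathcal C_1=\mathcal K_1$ and $\mathcal C_2=e+\mathcal K_2$, where $\|e\|=1$ and each $\mathcal K_j$ contains $0$ and lies in the centred ball of radius $R\le c_\epsilon\le1$. Let $g:=\Phi e$ and $P:=I-ee^\top$. We can write $\Phi x=(e^\top x)g+\Gamma Px$, with $\Gamma$ standard Gaussian and independent of $(g,\xi)$. Below, "w.h.p." means outside an event of probability at most $C_\epsilon e^{-c_\epsilon\bar w^2}$.

*Step 1: preliminaries.* The function $G$ is convex, with $G(st)\le s^2G(t)$ for $0\le s\le1$ and $G(st)\le s^3G(t)$ for $s\ge1$. Hence $G(t+t')\le\alpha^{-2}G(t)+(1-\alpha)^{-2}G(t')$ for $\alpha\in(0,1)$. Put $|V|_G:=(\mathbb EG(V))^{1/3}$. Taking expectations and optimising $\alpha$, we get
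$$|V+V'|_G\le|V|_G+|V'|_G,\qquad|sV|_G\le s^{2/3}|V|_G\quad(0\le s\le1).\tag{9}$$
The split with $V_2=0$ and the triangle inequality in (9) give, respectively,
$$\bar w^2/f(\rho)\le m_\star\le(w_1^{2/3}+w_2^{2/3})^3/f(\rho).\tag{10}$$
Moreover, for $\tau\in(0,1)$,
$$m_\star(w_1+\tau\bar w,w_2+\tau\bar w)\le(1+C\tau^{1/3})\,m_\star(w_1,w_2).\tag{11}$$
This follows from the monotonicity and homogeneity of (8) if $w_2\ge\sqrt\tau\,\bar w$, and from (10) otherwise.

Since $p_\delta$ is monotone in $m$, (10) lets us assume $m\lesssim(1+\delta)\bar w^2$. We shall meet i.i.d. variables $Y_i$ that satisfy, with $B_i:=1+|g_i|+|g_i''|$,
$$0\le Y_i\lesssim B_i^2,\qquad\mathbb P[Y_i\ne0\mid g_i,g_i'']\lesssim B_i/(1+\delta).$$
These have $\mathbb EY_i^k\le C^kk!/(1+\delta)$ for $k\ge1$. Hence $m\,\mathbb EY_1\lesssim\bar w^2$, and Bernstein's inequality gives
$$\mathbb P\Big[\Big|\sum_{i\le m}Y_i-m\,\mathbb EY_1\Big|>t\bar w^2\Big]\le2e^{-ct^2\bar w^2}\qquad(0<t\le1).\tag{12}$$

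*Step 2: separation for $m\ge(1+\epsilon)m_\star$.* By (11), there is $\tau=\tau(\epsilon)>0$ with $m>m_\star(w_1+2\tau\bar w,w_2+2\tau\bar w)$. Consider the points of $\mathbb R^2$ that dominate $(\mathbb EG(V_1),\mathbb EG(V_2))$ for some split. They form a convex set, which excludes the point with coordinates $(w_j+2\tau\bar w)^2/m$. A separating line provides $\lambda_1,\lambda_2\ge0$ of sum $1$ such that
$$m\,\mathbb E\min_v\{\lambda_1G(v)+\lambda_2G(\gamma-v)\}\ge\sum_j\lambda_j(w_j+2\tau\bar w)^2.\tag{13}$$
Let $Y_i$ be the minimum of $\lambda_1\operatorname{dist}^2(0,\mathcal I)+\lambda_2\operatorname{dist}^2(g_i,\mathcal I)$ over the bins $\mathcal I$ of measurement $i$.

The minimum is attained at the bin of a point that does not depend on the dither. To see this, let $\phi(u)$ be the above cost for $\mathcal I=[u,u+\delta)$. It is convex and tends to infinity at both ends, so some $v=v(g_i)$ has $\phi(v-\delta)=\phi(v)$. Then $\phi\le\phi(v)$ on $[v-\delta,v]$ and $\phi\ge\phi(v)$ elsewhere. Hence $\mathcal I(v)$ is optimal for every dither.

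By (7), $m\,\mathbb EY_1$ is therefore at least the left side of (13). By (12), w.h.p.,
$$\sum_iY_i>\sum_j\lambda_j(w_j+\tau\bar w)^2.\tag{14}$$

Let $S$ be the set of measurements that separate $0$ from $e$. It depends only on $(g,\xi)$, and $Y_i=0$ outside $S$. By (12), $|S|+\|g_S\|^2\lesssim\bar w^2$ w.h.p. Given $(g,\xi)$, we apply (2), the bound $w(P\mathcal K_j)\le w_j$ and Gaussian concentration. For $c_\epsilon$ small, this gives w.h.p.
$$\sup_{x\in\mathcal K_j}\|\Phi_Sx\|\le w_j+CR\bar w\le w_j+\tau\bar w .$$
A collision $\mathsf A(x_1)=\mathsf A(e+x_2)$ with $x_j\in\mathcal K_j$ would imply $Y_i\le\sum_j\lambda_j(\varphi_i^\top x_j)^2$ for all $i$. Summing over $S$ contradicts (14).

*Step 3: collision for $m\le(1-\epsilon)m_\star$.* For a small $\tau=\tau(\epsilon)>0$, we can choose a split with
$$m|V_j|_G^3\le(1-\epsilon/2)\,w_j^2\qquad(j=1,2),$$
and with $V_2=0$ if $w_2<\tau\bar w$. The last requirement is possible by (10).

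Put $v_i:=\operatorname{sign}(g_i)V_1(|g_i|)$, and let $\mathcal T:=\prod_i\mathcal I_i(v_i)$ be the tile of $v$. We show that $\mathcal T$ meets both $\Phi\mathcal C_j=a_j+\Phi\mathcal K_j$, where $a_1=0$ and $a_2=g$. If $V_2=0$, then $v=g\in\Phi\mathcal C_2$. It thus remains to treat an index $j$ with $w_j\ge\tau\bar w$.

If the convex sets $\Phi\mathcal C_j$ and $\mathcal T$ are disjoint, then
$$\min_{\|u\|=1}\max_{x\in\mathcal K_j}\Big\{u^\top\Gamma Px+u^\top\big(a_j+(e^\top x)g\big)-\inf_{y\in\mathcal T}u^\top y\Big\}\le0 .$$
Apply (3) given $(g,\xi)$. For a unit vector $u$ and any $a$, we have $u^\top a-\inf_{y\in\mathcal T}u^\top y\ge-\operatorname{dist}(a,\mathcal T)$, and this distance is convex in $a$. So the min-max on the right of (3) is at least
$$\max_{x\in\mathcal K_j}g'^\top Px-\max_{s,t\in\{\pm R\}}\operatorname{dist}(a_j+sg+tg'',\mathcal T).\tag{15}$$

As $w(P\mathcal K_j)\ge w_j-R$, the first term exceeds $w_j-2R\bar w$ w.h.p. By (7) and (9), each of the four squared distances has mean at most
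$$m\big(|V_j|_G+2R^{2/3}|\gamma|_G\big)^3\le(1-\epsilon/2)w_j^2+CR^{2/3}\bar w^2 .$$
By (12), for $c_\epsilon$ small, all four are below $(1-\epsilon/4)w_j^2$ w.h.p. Then (15) is positive, which completes the proof. ∎

## III. Explicit Transition Curves

Formula (8) can be evaluated in closed form in three cases. If one class is a point, the split is forced. If the widths are equal, convexity and symmetry make the even split optimal. This gives
$$m_\star=\frac{(w_1+w_2)^2}{\sigma^2f(\rho)}\quad\text{if }w_2=0,\qquad m_\star=\frac{(w_1+w_2)^2}{\sigma^2f(2\rho)}\quad\text{if }w_1=w_2.\tag{16}$$
For arbitrary widths and $\rho\to\infty$, take $V_j$ proportional to $w_j^{2/3}|\gamma|$ and use $G(t)\le|t|^3/(3\delta)$. This asymptotically attains the upper bound in (10), so
$$m_\star\sim\frac32\sqrt{\frac\pi2}\;\frac\delta{\sigma^3}\,\big(w_1^{2/3}+w_2^{2/3}\big)^3 .$$

The table evaluates (16). It lists $m_\star$ divided by its unquantised limit $(w_1+w_2)^2/\sigma^2$.

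| $\delta/\sigma$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $w_2=0$ | 1.22 | 1.48 | 2.12 | 3.79 | 7.52 |
| $w_1=w_2$ | 1.48 | 2.12 | 3.79 | 7.52 | 15.04 |

For two $\ell_2$-balls of radius $r/2$ with $r\ll\sigma\ll r\sqrt n$, the transition curve is therefore
$$\frac mn=(1+o(1))\,\frac{r^2}{\sigma^2f(2\delta/\sigma)}.$$
The sufficient condition of [1] reads $m/n\gtrsim(r^2+\delta^2)/\sigma^2$ here, up to logarithms. It deteriorates once $\delta$ exceeds the radius, and does so quadratically. The true threshold is unaffected until $\delta$ is comparable to the distance, and then grows linearly.

A point and a ball of radius $r$, at the same distance, have the same difference set as these two balls. Under coarse quantisation they need only half as many measurements. Hence no criterion based on $\mathcal C_1-\mathcal C_2$ alone can locate the transition.

## IV. Conclusion

The quantised eclipse problem has a sharp phase transition for arbitrary classes up to the resolution $\sigma\sqrt{2\log\mu}$, and this range is optimal. For classes of diameter comparable to their distance, the transition returns at coarser resolutions. For narrow convex classes, it is given by (8) at every resolution.

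We have not optimised the powers of $1+\rho$, $D/\sigma$ and $\ell$, and two questions remain open. We do not know whether convex classes with $D\lesssim\sigma$ can lose their transition in the critical band. We also have no formula for the location when both classes are as large as their distance.

## V. Appendix

*Proof of Lemma 1.* Fix $\mathcal P\ne\emptyset$. Draw one extra, independent measurement, and let $\mathcal E$ be the set of pairs that it fails to separate. Its worth
$$\Delta:=h(\mathcal P)-h(\mathcal P\cap\mathcal E)\ge0$$
has mean $1$, because $h(\mathcal P)=1+\mathbb Eh(\mathcal P\cap\mathcal E)$.

Let $T$ be the first $t\ge0$ with $\mathcal P_t\cap\mathcal E=\emptyset$, and let $Y:=h(\mathcal P_T)$. Given the extra measurement, $T$ is a stopping time of mean $h(\mathcal P\cap\mathcal E)$, and it occurs no later than the time at which $\mathcal P_t$ empties. The strong Markov property gives $\Delta=\mathbb E[Y\mid\mathcal E]$.

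Given instead the whole sequence $(\mathcal P_t)$, the distribution function of $T$ is $t\mapsto q(\mathcal P_t)$. Hence $\mathbb P[q(\mathcal P_T)\le u]\le u$ for all $u\in[0,1]$. Distinguishing whether $q(\mathcal P_T)\ge p$, we find
$$\mathbb E\Delta^2\le\mathbb EY^2\le\bar h(p)\,\mathbb EY+\int_0^p\bar h(u)^2\,du\le\Lambda .$$

Now start from $\mathcal P=\mathcal C_1\times\mathcal C_2$. Put $\Delta_t:=h(\mathcal P_{t-1})-h(\mathcal P_t)$ for $t\le M$, and $\Delta_t:=1$ afterwards. Given the past, $\Delta_t$ has mean $1$ and second moment at most $\Lambda$. Since $\sum_{t\le M}\Delta_t=\mu$, we have $M-\mu=\sum_t(1-\Delta_t)$. Orthogonality of these increments gives
$$\operatorname{Var}M\le\Lambda\sum_{t\ge1}\mathbb P[M\ge t]=\Lambda\mu .$$

Finally, $\Delta_t\ge0$ implies $\mathbb E[e^{-s\Delta_t}\mid\text{past}]\le e^{-s+s^2\Lambda/2}$ for $s\ge0$. If $M>m$, then $\sum_{t\le m}\Delta_t\le\mu$. So $\mathbb P[M>m]\le\exp(s\mu-sm+ms^2\Lambda/2)$, and we take $s=(m-\mu)/(\Lambda m)$. ∎

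*Proof of Lemma 2.* Let $\beta:=\mathbb E(|\gamma|-\rho)_+^2\gtrsim(1+\rho)^{-3}e^{-\rho^2/2}$. Integration by parts gives $\mathbb E(|\gamma|-\rho)_+^4\le3\beta$.

If $\mathcal P_m\ne\emptyset$, some $u\in\mathcal U$ has $\|\Phi u\|_\infty\le\rho$, and therefore
$$\min_{u\in\overline{\mathcal U}}\max_{\|x\|=1}\{x^\top\Phi u-\rho\|x\|_1\}\le0 .$$
Let $X:=\sum_{i\le m}(|g_i'|-\rho)_+^2$. When $X>0$, the corresponding min-max on the right of (3) equals $\sqrt X-\sup_{u\in\mathcal U}|g''^\top u|$. The inequalities of Chebyshev and Markov give
$$\tfrac12\mathbb P[\mathcal P_m\ne\emptyset]\le\mathbb P\Big[X\le\tfrac{m\beta}2\Big]+\mathbb P\Big[\sup_{u\in\mathcal U}|g''^\top u|\ge\sqrt{\tfrac{m\beta}2}\Big]\le\frac{12}{m\beta}+\frac{\sqrt2\,w(\mathcal U)}{\sqrt{m\beta}}.$$
The right side is at most $\frac14$ for some $m\simeq(1+w(\mathcal U)^2)/\beta$, and (4) concludes. ∎

*Proof of Lemma 3.* Let $X$ be the measure in question and $p':=\mathbb P[g\in\mathcal B]$, so that $\mathbb EX=p'$. By Gaussian hypercontractivity [20], two standard Gaussian vectors with correlation $r$ both lie in $\mathcal B$ with probability at most $p'^{\,2/(1+|r|)}$. For independent $\theta,\theta'\sim\nu$, it follows that
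$$\mathbb EX^2\le p'^2\,\mathbb E\exp\big(2|\theta^\top\theta'|\log(1/p)\big).$$
Since $\sqrt N\,\theta^\top\theta'$ is sub-Gaussian, this is at most $1.01p'^2$ for $C$ large. Chebyshev's inequality gives $\mathbb P[X<p'/2]\le0.04$. ∎

*Proof of Lemma 4.* Set $d:=\lceil\log(16/p)\rceil$.

*Step 1: test functions.* Let $P_j$ be the Legendre polynomials. For $\varepsilon\in(0,1]$, define
$$\lambda_\varepsilon(t):=\mathbb 1_{\{|t|<\varepsilon\}}\sum_{j=0}^d\frac{2j+1}{2\varepsilon}\,\mathbb E[P_j(\gamma/\varepsilon)]\,P_j(t/\varepsilon).$$
By orthogonality, $\lambda_\varepsilon$ has the same moments as $\gamma$ up to order $d$. We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(t)|\le(2|t|)^j$ outside. Hence
$$|\lambda_\varepsilon|\le(Cd)^{d/2}\varepsilon^{-d-1}.\tag{17}$$

Let $\psi_\varepsilon$ be $\lambda_\varepsilon$ divided by the Gaussian density, and let $H_k$ be the orthonormal Hermite polynomials. The Hermite coefficients $a_k:=\int H_k\lambda_\varepsilon$ of $\psi_\varepsilon$ satisfy $a_0=1$ and $a_1=\dots=a_d=0$. For $r\in[0,1]$, put $W_\varepsilon(r):=\sum_{k>d}a_k^2r^k$.

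We have $H_k^{(j)}=\sqrt{k!/(k-j)!}\,H_{k-j}$, and Cramér's inequality gives $|H_k|\le2$ on $[-1,1]$. Expand $H_k$ at $0$ to order $d$. Bound the polynomial part using $|\mathbb E\gamma^j|\le\sqrt{j!}$, and the remainder using (17). This gives
$$a_k^2\le C^d\sum_{j\le d+1}\binom kj,\qquad\text{and so}\qquad W_\varepsilon(r)\le C^d(1-r)^{-d-2}.$$
Also, $W_\varepsilon(1)\le\mathbb E\psi_\varepsilon(\gamma)^2\le(Cd/\varepsilon^2)^{d+1}$ by (17), and $W_\varepsilon(r)\le(2r)^{d+1}W_\varepsilon(\frac12)$ for $r\le\frac12$. There is thus an absolute $r_0\in(0,\frac12)$ such that
$$W_\varepsilon(r_0)\le e^{-d}\le\frac p{16},\qquad W_\varepsilon(r)\le\Big(\frac{Cd}{\max(1-r^2,\varepsilon^2)}\Big)^{d+2}\quad(0\le r\le1).\tag{18}$$
We fix $C_0:=16/r_0$.

*Step 2: reduction to dimension $L+1$.* Stack $g^\top$ and $\Phi$ into a matrix $\Gamma$, and let
$$\Theta:=\big\{\theta\in\mathbb S^L:\ \exists y\in\Gamma\mathcal Z\text{ with }\|y\|\ge C_0\sqrt L\text{ and }\operatorname{dist}(y,\mathbb R\theta)<2\sqrt L\big\}.$$
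The event of the lemma implies $e_1\in\Theta$. By rotation invariance, its probability is at most $\mathbb E\nu(\Theta)$.

Apply Lemma 3 to $\mathcal B=\{\varphi:\inf_{z\in\mathcal Z}|\varphi^\top z|\ge p\}$. A standard Gaussian vector $u\in\mathbb R^{L+1}$ has $\|u\|\ge1$ with probability at least $\frac12$, independently of its direction. So, with probability at least $0.96$ over $\Gamma$,
$$\mathbb P_u\Big[\inf_{y\in\Gamma\mathcal Z}|u^\top y|\ge p\Big]\ge\frac p4.\tag{19}$$
We show that (19) forces $\nu(\Theta)<0.05$. This will give $\mathbb E\nu(\Theta)\le0.09<\frac18$.

*Step 3: a second moment.* Fix $\Gamma$ satisfying (19), and suppose $\nu(\Theta)\ge0.05$. The set $\Theta$ is a union of open sets indexed by the witnesses $y$. Finitely many of these cover a subset $\Theta'$ of measure at least $\frac1{40}$. Assign one such witness $y$ measurably to each $\theta\in\Theta'$, and set
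$$v:=\pm\frac y{\|y\|},\qquad\alpha:=\frac{2\sqrt L}{\|y\|}\le\frac{r_0}8,\qquad\varepsilon:=\frac p{\|y\|},$$
with the sign chosen so that $v^\top\theta\ge0$. The sine of the angle between $v$ and $\theta$ is below $\alpha$, so $\|v-\theta\|\le2\alpha$.

Let $\theta,\theta'$ be independent and uniform on $\Theta'$, with primes marking the quantities attached to $\theta'$, and let $r:=|v^\top v'|$. The function $F(u):=\mathbb E_\theta\,\psi_\varepsilon(u^\top v)$ has mean $1$ and vanishes on the event in (19). Chebyshev's inequality, the Hermite expansion and the Cauchy–Schwarz inequality give
$$\frac p4\le\operatorname{Var}F\le\mathbb E\sqrt{W_\varepsilon(r)W_{\varepsilon'}(r)}.\tag{20}$$

By (18), the event $r\le r_0$ contributes at most $p/16$ to (20). If $r>r_0$, then $|\theta^\top\theta'|>r_0/2$, which has probability at most $Ce^{-cL}$. To control the integrand there, let $\zeta:=\max\{\sqrt{1-r^2},\min(\alpha,\alpha')\}$. By (18),
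$$\sqrt{W_\varepsilon(r)W_{\varepsilon'}(r)}\le\Big(\frac{CdL}{p^2\zeta^2}\Big)^{d+2}.$$

If $\zeta\le t$ and $\alpha'\le\alpha$, then $\operatorname{dist}(\theta',\mathbb Rv)\le2t$. The points of $\mathbb S^L$ within distance $s$ of a given line through the origin have measure at most $s^L$. By symmetry, $\mathbb P[\zeta\le t]\le80(2t)^L$, and hence $\mathbb E\zeta^{-k}\le81\cdot2^k$ for $0<k\le L/2$.

For $C_1$ large we may take $k=4(d+2)$. By the Cauchy–Schwarz inequality, the event $r>r_0$ then contributes at most
$$(CdL/p^2)^{d+2}e^{-cL}$$
to (20). Since $d\lesssim\log(e/p)$ and $L=\lceil C_1\log^2(e/p)\rceil$, this is below $p/16$ for $C_1$ large. Then (20) gives $p/4\le p/8$, a contradiction. ∎
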